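# Sparse Exact Stackelberg and Correlated Equilibria in Two-Player Games with Log-Concave Payoff Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Random games make weak benchmarks for Stackelberg algorithms because sparse strategies are nearly optimal in them. We show that payoff noise alone forces exact sparsity, whatever the underlying game. Take any $n\times n$ game with payoffs in $[-1,1]$, and add i.i.d. symmetric log-concave noise that exceeds $1/4$ in magnitude with probability at most $n^{-4}$. With high probability, every strong Stackelberg equilibrium uses $O(\kappa)$ actions, where $\kappa$ solves an explicit equation in the hazard rate of the noise. This is tight for every such noise law with $\kappa\le n^{0.9}$. Gaussian noise with standard deviation $n^{-0.3}\le\sigma\le 1/(12\sqrt{\log n})$ has $\kappa=\Theta(\sigma^{-2}\log^2n)$, whereas uniform noise of constant width has $\kappa=\Theta(n^{2/3}\log^{1/3}n)$. We prove two further high-probability results in the same model. Every Nash equilibrium is weakly Pareto dominated by an exact correlated equilibrium on $O(\kappa^4)$ actions per player. After rounding payoffs to $b\ge\log_2(16n)$ bits, an exact Stackelberg equilibrium can be computed in time $n^2\,\mathrm{poly}(\kappa,b)$, which is nearly linear in the input when $\kappa$ and $b$ are polylogarithmic.

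## 1 Introduction

Optimal commitment is the computational problem behind deployed security games. Real payoffs are seldom public, so algorithms for it are often tested on random instances. Krever, Černý, Blanchard and Kroer [15] argue against this practice. For $n\times n$ games with i.i.d. uniform payoffs in $[0,1]$, they prove that the leader's expected value is $1-\Theta(\sqrt{\log n}/n^{3/2})$, and that $O(\log n)$ actions achieve a loss of the same order. In their experiments, randomizing the payoff matrices of two realistic instances reduces the equilibrium support from 9 and 14 actions to about 2.

Two questions remain. First, the experiments measure the support of the exact equilibrium, which the theorem does not bound. Second, an i.i.d. game differs from a realistic one both in lacking structure and in containing noise, and it is unclear which causes the collapse. If the cause were missing structure, one could obtain good benchmarks by slightly perturbing a structured game, as in smoothed analysis [20]. For Nash equilibria this works: there are games whose equilibria stay dense and PPAD-hard to find under bounded noise of constant size [8].

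We show that commitment behaves differently. For small symmetric log-concave noise, Section 3 bounds the support of the exact Stackelberg equilibrium of every perturbed game. The bound depends only on $n$ and the noise law, and it is optimal up to a constant factor whenever it is at most $n^{0.9}$. It is polylogarithmic for Gaussian noise of inverse polylogarithmic size. The same section shows that such noise also creates exact correlated equilibria of polylogarithmic support. In Section 4, we use the structure behind the first result to compute exact optimal commitments, in nearly linear time for this noise and polylogarithmic bit precision.

## 2 Perturbed Games and Solution Concepts

**Normal-form games.** Both players have $n\ge3$ actions. Their payoff matrices are $A,B\in\mathbb R^{n\times n}$, with columns $A_j,B_j$. Mixed strategies lie in the simplex $\Delta^n$, and $\mathrm{BR}_2(x)=\arg\max_j x^\top B_j$ is the set of best responses of Player 2. Logarithms are natural unless a base is shown.

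**Strong Stackelberg equilibrium (SSE).** Committing to $x$ earns Player 1, the leader, the value $V(x)=\max_{j\in\mathrm{BR}_2(x)}x^\top A_j$. An SSE strategy $x^*$ maximizes $V$. As in [15], $x^*(k)$ maximizes $V$ among strategies with at most $k$ actions in their support. The SSE strategies are the optimal solutions of the best among the following $n$ linear programs [11]:
$$
(\mathrm{LP}_j)\qquad \max_{x\in\Delta^n}\ x^\top A_j\quad\text{subject to}\quad x^\top(B_j-B_l)\ge0\ \text{ for all } l\ne j .
$$
We write $M^j$ for the matrix whose column $j$ is $A_j$ and whose column $l\neq j$ is $B_j-B_l$.

**Correlated equilibrium (CE).** A distribution $\pi$ on $[n]\times[n]$ is a CE if
$$
\sum_j\pi_{ij}(A_{ij}-A_{dj})\ge0\ \text{ for all } i,d,\qquad \sum_i\pi_{ij}(B_{ij}-B_{id})\ge0\ \text{ for all } j,d .
$$
It *uses $k$ actions per player* if both marginals have support size at most $k$. Nash equilibria (NE) are the CE that are product distributions.

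**Perturbed games.** A noise variable $\xi$ is *admissible* if it has a symmetric log-concave density $f$ and $\mathbb P[|\xi|>1/4]\le n^{-4}$. Its law may depend on $n$. Given any *base game* $\bar A,\bar B\in[-1,1]^{n\times n}$, the perturbed game is
$$A=\bar A+G,\qquad B=\bar B+H,$$
where the $2n^2$ entries of $G$ and $H$ are independent copies of $\xi$.

**The sparsity scale.** For $p\in(0,1/2]$, let $\tau_p$ satisfy $\mathbb P[\xi>\tau_p]=p$, and let $h(p)=f(\tau_p)/p$ be the hazard rate at $\tau_p$. Log-concave laws have nondecreasing hazard rates [5], so the continuous function $h$ is nonincreasing in $p$. We define $\kappa$ as the unique solution in $(0,n/2]$ of
$$
\kappa=h(\kappa/n)^2\log n, \tag{1}
$$
and set $\kappa=n$ if there is none. Table 1 lists examples.

| Noise | Density proportional to | Admissible for | Order of $h(p)$ | Order of $\kappa$ |
|---|---|---|---|---|
| Laplace | $e^{-\lvert t\rvert/\sigma}$ | $\sigma\le\frac1{16\log n}$ | $\sigma^{-1}$ | $\sigma^{-2}\log n$ |
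| Gaussian | $e^{-t^2/2\sigma^2}$ | $\sigma\le\frac1{12\sqrt{\log n}}$ | $\sigma^{-1}\sqrt{\log(1/p)}$ | $\sigma^{-2}\log^2n$ |
| Bump | $e^{-\sigma/(\sigma-\lvert t\rvert)}$ on $(-\sigma,\sigma)$ | $\sigma\le\frac14$ | $\sigma^{-1}\log^2(1/p)$ | $\sigma^{-2}\log^5n$ |
| Uniform | $1$ on $[-\sigma,\sigma]$ | $\sigma\le\frac14$ | $(\sigma p)^{-1}$ | $(n/\sigma)^{2/3}\log^{1/3}n$ |

*Table 1: The sparsity scale for $\sigma\ge n^{-0.3}$. In every row, $\kappa\le n^{0.9}$ for large $n$.*

## 3 Limitations of Benchmarking on Perturbed Games

The sparsity results for two-player games closest to ours give up either exactness or generality. Sampling yields *approximate* equilibria of logarithmic support in every game [2, 16], and small-support approximate CE are studied in [4, 19]. *Exact* sparse NE exist with high probability when all payoffs are i.i.d. Gaussian or uniform [6], although Gaussian zero-sum games have supports of linear size [14]. For perturbed games, NE computation remains PPAD-hard [8, 10], and the recent smoothed algorithms of [3] take exponential time. For commitment, [9] proves generic uniqueness and a stability dichotomy, and [1] studies the computation of $x^*(k)$.

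Without noise, no exact sparsity is possible. In the game $A=I=-B$, the only SSE strategy is uniform on all $n$ actions, and the only CE is uniform on all $n^2$ cells.

**Stackelberg equilibria.** Our main result identifies $\kappa$ as the worst-case support size of optimal commitment. The proof is in Appendix A.1.

**Theorem 1.** *There are universal constants $C,c>0$ such that the following holds for every admissible noise.*

*(i) For every base game, with probability at least $1-3n^{-2}$, every SSE strategy satisfies $|\mathrm{supp}(x^*)|\le C\kappa$. The same bound holds for every optimal solution of every feasible program $\mathrm{LP}_j$.*

*(ii) If $\kappa\le n^{0.9}$, there is a base game for which, with probability $1-o(1)$ as $n\to\infty$,*
$$V(x^*)\ge\tfrac34\qquad\text{and}\qquad V(x^*(c\kappa))\le\tfrac14 .$$

Thus a leader restricted to $C\kappa$ actions loses nothing, while one restricted to $c\kappa$ actions can lose a constant. By Table 1, the tail of the noise matters as well as its size. Uniform noise of constant width allows polynomial supports, and much smaller Gaussian noise does not. Gaussian noise with $\sigma>1/(12\sqrt{\log n})$ is covered by rescaling the game, which gives support $O(\log^3n)$.

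The theorem also separates commitment from Nash play. Under bump noise with a small constant $\sigma$, all NE of the games in [8] have support larger than $n^{0.96}$ with high probability. Every SSE of the same games has support $O(\log^5n)$.

The reason for the difference is that noise averages out against a dense mixed strategy, whereas a Stackelberg follower plays a single column $j$. By duality, the support of $x^*$ consists of maximal coordinates of a vector
$$
M^jz=z_jA_j+(1-z_j)B_j-\sum_{l\ne j}z_lB_l,\qquad z\in\Delta^n. \tag{2}
$$
Whatever the multipliers $z$ are, one of the two noisy columns $A_j,B_j$ has weight at least $1/2$. We show that no mixture of the remaining columns can level this noise so that more than $O(\kappa)$ coordinates tie for the maximum.

**Correlated equilibria.** The general support bound for exact CE comes from counting incentive constraints [12], and it is vacuous for $n\times n$ games. Noise gives a much smaller bound. Let $\rho=\mathbb E\big[|\xi|\,\mathbf 1\{|\xi|\le1/4\}\big]$, which is $\Theta(\sigma)$ throughout Table 1.

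**Theorem 2.** *There is a universal constant $C$ such that, for every admissible noise and every base game, the following holds with probability at least $1-5n^{-2}$. For every NE there is an exact CE that gives each player at least the same payoff and uses at most*
$$C\min\{\kappa^4,\ \kappa\rho^{-6}\log^2n\}$$
*actions per player.*

The proof, in Appendix A.2, is a dichotomy. If either player puts noticeable weight on one action, the noise of that action limits the opponent's best responses, so the NE is itself sparse. Otherwise, a mediator can favor the cells in which both players received positive noise. This creates enough slack in the incentive constraints to absorb the error from sampling a few actions. In the second case, both players strictly gain.

## 4 Design of the Solver

The proof of Theorem 1 shows that few coordinates of (2) are even *close* to the maximum, and that this holds for all $z$. We can therefore move through the dual space while solving only small programs.

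The solver takes $k=\lceil C\kappa\rceil$ for a sufficiently large universal constant $C$. It uses the step size $\eta=1/(8k+1)$ and a number of rounds $T$ that is polynomial in $k$ and the bit precision. For each $j\in[n]$, it starts from $z=e_j$ and repeats the following $T$ times.

1. Let $R$ be the set of coordinates of $M^jz$ within $1/k$ of the maximum.
2. Solve $\mathrm{LP}_j$ restricted to strategies supported on $R$, and record the solution if there is one.
3. Let $y\in\Delta^n$ be the normalized dual solution or infeasibility certificate. Set $z\leftarrow(1-\eta)z+\eta y$.

It returns the best recorded solution. Damped dual updates are a standard way to stabilize column generation [7, 22]. The contribution here is the guarantee, proved in Appendix A.3.

**Theorem 3.** *Fix any admissible noise and any base game. Round the perturbed payoffs to the nearest multiples of $2^{-b}$, where $b\ge\log_2(16n)$ is an integer. With probability at least $1-3n^{-2}$, the solver returns an exact SSE of the rounded game in time $n^2\,\mathrm{poly}(\kappa,b)$.*

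For Gaussian noise with $\sigma\ge n^{-o(1)}$ and $b=O(\log n)$, the running time is $n^{2+o(1)}$. In comparison, the multiple-LP method [11] solves $n$ dense programs with $n^2$ coefficients each.

The exponent 2 is optimal. Let $\bar A=\bar B$ be the indicator matrix of a uniformly random cell $(i,j)$. With high probability, every SSE has response $j$ and $x_i\ge1/2$. A correct algorithm must therefore locate the cell, which requires reading $\Omega(n^2)$ entries.

## 5 Conclusion

For admissible noise with $\kappa\le n^{0.9}$, we determined the worst-case support of exact optimal commitment up to constant factors. When $\kappa$ is polylogarithmic, every perturbed game has, with high probability, sparse optimal commitments, a sparse exact CE, and a nearly linear time Stackelberg solution at polylogarithmic precision. No choice of base game avoids this. Adding such noise to the entries of a realistic instance therefore cannot produce large benchmarks with dense optimal commitments.

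**Limitations.** Our constants are large, and we report no experiments. The noise must be independent across entries and players, so the results do not cover zero-sum noise or the randomization of target values in a security game. The scale $\kappa$ describes the worst base game, and particular games can be much sparser. We do not claim that Theorem 2 is tight. Its proof starts from an NE and does not give a polynomial-time algorithm.

## References

[1] S. Afiouni, J. Černý, C. K. Ling, C. Kroer. Commitment to sparse strategies in two-player games. *AAAI*, 2025.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

[3] I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis. Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884, 2026 version.

[4] Y. Babichenko, S. Barman, R. Peretz. Simple approximate equilibria in large games. *EC*, 2014.

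[5] M. Bagnoli, T. Bergstrom. Log-concave probability and its applications. *Economic Theory*, 2005.

[6] I. Bárány, S. Vempala, A. Vetta. Nash equilibria in random games. *Random Structures & Algorithms*, 2007.

[7] W. Ben-Ameur, J. Neto. Acceleration of cutting-plane and column generation algorithms: applications to network design. *Networks*, 2007.

[8] S. Boodaghians, J. Brakensiek, S. B. Hopkins, A. Rubinstein. Smoothed complexity of 2-player Nash equilibria. *FOCS*, 2020.

[9] K. Bulinski, L. White, H. Nguyen. Pure or unstable: a generic dichotomy for strong Stackelberg commitments. arXiv:2606.17415, 2026.

[10] X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.

[11] V. Conitzer, T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.

[12] F. Germano, G. Lugosi. Existence of sparsely supported correlated equilibria. *Economic Theory*, 2007.

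[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] J. Jonasson. On the optimal strategy in a random game. *Electron. Commun. Probab.*, 2004.

[15] N. Krever, J. Černý, M. Blanchard, C. Kroer. GUARD: constructing realistic two-player matrix and security games for benchmarking game-theoretic algorithms. arXiv:2505.14547, 2025.

[16] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. *EC*, 2003.

[17] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.

[18] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 1998.

[19] A. Soleymani, P. Jaillet, G. Farina, A. Rafiey. Settling the support complexity of correlated equilibria. arXiv:2611.20362, 2026.

[20] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

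[21] B. von Stengel. Computing equilibria for two-person games. *Handbook of Game Theory*, vol. 3, 2002.

[22] P. Wentges. Weighted Dantzig–Wolfe decomposition for linear mixed-integer programming. *Int. Trans. Oper. Res.*, 1997.

## A Proofs

The letter $C$ denotes universal constants. Let $\mathcal E$ be the event that all entries of $G$ and $H$ lie in $[-1/4,1/4]$. Then $\mathbb P[\mathcal E^c]\le2n^{-2}$, and on $\mathcal E$ all payoffs lie in $[-2,2]$.

If $\kappa=n$, all upper bounds on numbers of actions or coordinates are trivial. Otherwise, write $p=\kappa/n$, $\tau=\tau_p$ and $h=h(p)$, so that
$$\kappa=np=h^2\log n .$$
The density is largest at $0$ and $\mathbb P[|\xi|\le1/4]\ge1/2$, so $f(0)\ge1$. Hence $h\ge h(1/2)=2f(0)\ge2$ and $h\le\kappa$.

The hazard rate is at most $h$ to the left of $\tau$ and at least $h$ to the right. Integrating it gives, for all $t\in\mathbb R$ and $r\ge0$,
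$$
\mathbb P[\xi>t-r/h]\le e^r\big(\mathbb P[\xi>t]+p\big),\qquad \mathbb P[\xi>\tau+r/h]\le pe^{-r}. \tag{3}
$$
For $t>\tau$, the first inequality follows from $\mathbb P[\xi>\tau-r/h]\le e^rp$.

### A.1 Proof of Theorem 1

Call a random variable $g$ *$\varepsilon$-spread* if
$$\mathbb P[g>t-r\varepsilon]\le e^r\big(\mathbb P[g>t]+p\big)\qquad\text{for all } t\in\mathbb R,\ r\ge0 .$$
By (3), $\theta\xi$ is $(\theta/h)$-spread for $\theta>0$. The property is preserved when $\varepsilon$ decreases. By conditioning, it is also preserved when a constant or an independent variable is added to $g$.

We first bound the number of near-ties uniformly over a simplex. Sampling inside a union bound follows the margin analysis of voting classifiers [18]. We combine it with a test function adapted to the hazard rate, which avoids any loss of logarithmic factors.

**Lemma 1.** *Let $g_1,\dots,g_n$ be independent and $\varepsilon$-spread, let $M\in[-2,2]^{n\times n}$ be fixed, and let $s=\lceil256/\varepsilon^2\rceil$. With probability at least $1-\delta$, for every $z\in\Delta^n$, at most*
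$$1+e^8\big(np+(s+1)\log n+\log(1/\delta)\big)$$
*coordinates of $u(z)=g+Mz$ are within $\varepsilon$ of its maximum.*

*Proof.* Define
$$
\psi(t)=\begin{cases}e^{2(t-1)},&t\le1,\\-2,&t>1,\end{cases}\qquad
\Psi_m(z)=\sum_{i\ne m}\psi\Big(\frac{u_i(z)-u_m(z)}{\varepsilon}\Big)\quad(m\in[n]).
$$

**A fixed strategy.** Fix $z$ and $m$, and condition on $g_m$. The variables $U_i=(u_i(z)-u_m(z))/\varepsilon$ for $i\ne m$ are independent and $1$-spread. With $q_i=\mathbb P[U_i>1]$,
$$
\begin{aligned}
\mathbb E\big[\psi(U_i)\mathbf 1\{U_i\le1\}\big]&=\int_0^\infty2e^{-2r}\,\mathbb P[1-r<U_i\le1]\,dr\\
&\le\int_0^\infty2e^{-2r}\big(e^r(q_i+p)-q_i\big)\,dr=q_i+2p .
\end{aligned}
$$
We have $(3/2)^t\le1+t/2$ on $[0,1]$ and $(3/2)^{-2}\le1/2$. Therefore
$$
\mathbb E\big[(3/2)^{\psi(U_i)}\big]\le(1-q_i)+\frac{q_i+2p}2+\frac{q_i}2=1+p ,
$$
and so $\mathbb E[(3/2)^{\Psi_m(z)}]\le e^{np}$.

There are at most $n^s$ averages $\tilde z$ of $s$ standard basis vectors. By Markov's inequality and a union bound, with probability at least $1-\delta$, all such $\tilde z$ and all $m$ satisfy
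$$
\Psi_m(\tilde z)\le\Lambda:=\frac{np+(s+1)\log n+\log(1/\delta)}{\log(3/2)}. \tag{4}
$$

**All strategies.** Fix $g$ satisfying (4), and take any $z\in\Delta^n$. Let $m$ maximize $u_m(z)$, and put $d_i=(u_m(z)-u_i(z))/\varepsilon\ge0$. Let $\tilde z$ be the empirical distribution of $s$ independent draws from $z$. Then
$$\frac{u_i(\tilde z)-u_m(\tilde z)}\varepsilon=E_i-d_i,$$
where $E_i$ is a centered average of $s$ independent variables, each with range of length at most $8/\varepsilon$. Hoeffding's inequality gives
$$\mathbb P[|E_i|>r]\le2e^{-8r^2}\le e^{-6r}\qquad(r\ge1).$$
If $|E_i|\le1$, then $\psi(E_i-d_i)\ge e^{-4-2d_i}$. Moreover, $\psi(E_i-d_i)$ is negative only if $E_i>1+d_i$. Averaging over $\tilde z$,
$$
\mathbb E\,\psi(E_i-d_i)\ge(1-e^{-6})e^{-4-2d_i}-2e^{-6-6d_i}\ge e^{-5-2d_i}.
$$
Summing over $i\ne m$ and using (4) yields $\sum_{i\ne m}e^{-2d_i}\le e^5\Lambda$. Hence at most $e^7\Lambda$ indices $i\ne m$ have $d_i\le1$. Since $\log(3/2)>1/e$, the lemma follows. ∎

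In (2), the weights on the noisy columns depend on $z$. The next lemma allows for this.

**Lemma 2.** *Let $(P_i,Q_i)_{i\in[n]}$ be independent pairs, jointly independent of a random $n\times n$ matrix $M$. Let $0<\varepsilon\le1$, and let $\Theta\subseteq[0,1]$ be a closed interval such that $\theta P_i+(1-\theta)Q_i$ is $\varepsilon$-spread for all $i$ and all $\theta\in\Theta$.*

*Outside an event of probability at most $n^{-3}$, the following holds whenever all entries of $P,Q,M$ lie in $[-2,2]$. For all $\theta\in\Theta$ and $z\in\Delta^n$, at most $C(np+\varepsilon^{-2}\log n)$ coordinates of $\theta P+(1-\theta)Q+Mz$ are within $\varepsilon/2$ of its maximum.*

*Proof.* Condition on $M$ with entries in $[-2,2]$. Choose at most $17/\varepsilon$ points of $\Theta$ such that every $\theta\in\Theta$ is within $\varepsilon/16$ of one of them. Apply Lemma 1 at each point with $\delta=\varepsilon n^{-3}/17$.

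If $P$ and $Q$ have entries in $[-2,2]$, moving $\theta$ to its nearest point changes each coordinate by at most $\varepsilon/4$. A coordinate within $\varepsilon/2$ of the maximum before the move is within $\varepsilon$ of the maximum after it. ∎

**Lemma 3.** *With probability at least $1-3n^{-2}$, the event $\mathcal E$ holds and, for all $j\in[n]$ and $z\in\Delta^n$, at most $C\kappa$ coordinates of $M^jz$ are within $1/(4\kappa)$ of its maximum.*

*Proof.* Fix $j$. Take $P=A_j$, $Q=B_j$ and $\Theta=[0,1]$, and let $M$ be $-B$ with column $j$ replaced by zero. By (2), $M^jz=z_jP+(1-z_j)Q+Mz$.

One of $\theta$ and $1-\theta$ is at least $1/2$, and $G_{ij},H_{ij}$ are independent. So Lemma 2 applies with $\varepsilon=1/(2h)$. We have $np+\varepsilon^{-2}\log n=5\kappa$ and $\varepsilon/2\ge1/(4\kappa)$. A union bound over $j$ and $\mathcal E^c$ completes the proof. ∎

**Proof of part (i).** Let $x$ be optimal for $\mathrm{LP}_j$. By duality and complementary slackness, there are $\lambda_l\ge0$ such that $x$ is supported on the maximal coordinates of $A_j+\sum_{l\ne j}\lambda_l(B_j-B_l)$. Dividing this vector by $1+\sum_l\lambda_l$ gives $M^jz$ for some $z\in\Delta^n$. Lemma 3 then gives $|\mathrm{supp}(x)|\le C\kappa$. ∎

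**Proof of part (ii).** Let $\kappa\le n^{0.9}$ and let $n$ be large. All estimates below are uniform in the noise law. Since $p\ge1/n$, we have $0\le\tau\le1/4$. The hazard bound on $[0,\tau]$ gives $n^{-0.1}\ge p\ge e^{-h/4}/2$. Hence $h\to\infty$ and $\kappa\to\infty$.

**Construction of the base game.** Put $a=6/h\le1/12$, and let $Z_{il}$ be independent uniform signs. Define
$$
\bar A_{i1}=1,\quad \bar B_{i1}=a-\tau,\qquad\text{and}\qquad \bar A_{il}=0,\quad\bar B_{il}=Z_{il}\quad(l\ge2).
$$
Let $\mathcal P=\{x\in\Delta^n:1\in\mathrm{BR}_2(x)\}$. On $\mathcal E$, we have $V\ge3/4$ on $\mathcal P$ and $V\le1/4$ outside it.

We show that, with probability $1-o(1)$ over $Z$ and the noise, $\mathcal P$ is nonempty and contains no strategy of support at most $c\kappa$. By averaging, some fixed $Z$ then has the same property.

**The first column.** Let $I=\{i:H_{i1}>\tau\}$ and $Y_i=(H_{i1}-\tau)_+$. The size of $I$ is binomial with mean $\kappa$, and (3) gives $\mathbb E[Y_i^r]\le p\,r!/h^r$ for integers $r\ge1$. By Chebyshev's inequality and admissibility, the event
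$$
\mathcal G=\Big\{|I|\ge\kappa/2,\quad\sum_iY_i^4\le25\kappa/h^4,\quad\max_iY_i\le1/4\Big\}
$$
has probability $1-o(1)$. It depends only on the first column of $H$. We condition on a value of this column for which $\mathcal G$ holds. The columns $B_2,\dots,B_n$ remain i.i.d.

**Analysis of a dense strategy.** Let $x$ be uniform on $I$, so that $x^\top B_1>a$. For $l\ge2$, replace $H_{il}$ by zero whenever $|H_{il}|>1/4$. This changes nothing on $\mathcal E$, and it makes $x^\top B_l$ an average of $|I|$ independent symmetric variables in $[-2,2]$. By Hoeffding's inequality, this average exceeds $a$ with probability at most
$$e^{-|I|a^2/8}\le e^{-36\kappa/(16h^2)}\le n^{-2}.$$
A union bound over $l$ shows that $x\in\mathcal P$ with probability $1-o(1)$.

**Analysis of a fixed sparse strategy.** Put $w_i=a+Y_i$, so that $B_{i1}\le w_i\le1/3$. Let $L=\lfloor(\log n)/50\rfloor$, and choose $c>0$ with $72c+10\sqrt c\le1/800$. For $|S|\le c\kappa$, the Cauchy–Schwarz inequality gives
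$$
\sum_{i\in S}w_i^2\le2|S|a^2+2\sqrt{|S|\cdot25\kappa/h^4}\le(72c+10\sqrt c)\log n\le L/8 .
$$
Fix $x\in\Delta^n$ with support $S$. We use the block argument of [17]. Distribute the elements of $S$ among blocks $S_1,\dots,S_L$, each time choosing the block with the smallest current sum of $w_i^2$. Every block ends with $\|w_{S_t}\|_2^2\le1/8+1/9<1/4$. Hence
$$
x^\top B_1\le x^\top w<\frac12\sum_{t=1}^L\|x_{S_t}\|_2 .
$$
A Rademacher sum $X$ is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality therefore gives, for each block and each $l\ge2$,
$$\mathbb P\Big[\sum_{i\in S_t}x_iZ_{il}\ge\tfrac12\|x_{S_t}\|_2\Big]\ge\frac3{32}.$$
The blocks are independent. Independently of them, $x^\top H_l\ge0$ with probability $1/2$. Thus
$$
\mathbb P[x^\top B_l>x^\top B_1]\ge\tfrac12(3/32)^L\ge\tfrac12n^{-0.05}. \tag{5}
$$

**All sparse strategies.** As in [14], we take a union bound over vertices. If $\mathcal P$ contains a strategy of support at most $k=\lfloor c\kappa\rfloor$, then it has a vertex whose support $S$ has size at most $k$. For some $J\subseteq\{2,\dots,n\}$ of size $|S|-1$, this vertex is the unique solution in $\mathbb R^S$ of
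$$\sum_{i\in S}x_i=1,\qquad x^\top B_l=x^\top B_1\quad(l\in J).$$
There are at most $kn^{2k}$ pairs $(S,J)$. For each pair, the candidate $x$ is determined by the columns in $J\cup\{1\}$, and at least $n/2$ further columns are independent of these. By (5), the probability that some candidate lies in $\mathcal P$ is at most
$$kn^{2k}\exp(-n^{0.95}/4)=o(1),$$
because $k\le n^{0.9}$. ∎

### A.2 Proof of Theorem 2

Set $K=\lceil2^{12}\rho^{-2}\log n\rceil$ and $\alpha=\rho/(2^{10}K)$. Call an NE $(x,y)$ *diffuse* if $\|x\|_\infty,\|y\|_\infty\le\alpha$.

We have $\mathbb P[|\xi|\le1/(4h)]\le2f(0)/(4h)\le1/4$. So $1/(4h)<|\xi|\le1/4$ with probability at least $1/2$, and $\rho\ge1/(8h)$. It follows that $\kappa\rho^{-6}\log^2n\le C\kappa^4$, and it suffices to prove the bound $C\kappa\rho^{-6}\log^2n$.

**Equilibria that are not diffuse.** Fix $i$. Apply Lemma 2 with $P$ equal to row $i$ of $B$, with $Q=0$, $\Theta=[\alpha,1]$ and $\varepsilon=\alpha/h$, and with $M$ equal to $B^\top$ with column $i$ replaced by zero. Since $B^\top x=x_iP+Mx$, every $x$ with $x_i\ge\alpha$ satisfies
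$$|\mathrm{BR}_2(x)|\le C\kappa/\alpha^2\le C\kappa\rho^{-6}\log^2n .$$
On $\mathcal E$, this holds for all $i$, and symmetrically for Player 1, outside an event of probability $2n^{-2}$.

The payoffs are independent and have densities. So the game is almost surely nondegenerate, and the two supports of any NE have equal size [21]. An NE that is not diffuse is therefore itself the required CE.

**Construction of the tilt.** In the rest of the proof, replace by zero every noise entry of magnitude above $1/4$. This changes nothing on $\mathcal E$. Define
$$\chi_{ij}=\tfrac12\big(\operatorname{sgn}G_{ij}+\operatorname{sgn}H_{ij}\big)\in[-1,1].$$
Then $\mathbb E\chi_{ij}=0$ and $\mathbb E[\chi_{ij}A_{ij}]=\mathbb E[\chi_{ij}B_{ij}]=\rho/2$.

Append to $A$ two auxiliary rows, numbered $n+1$ and $n+2$, with constant entries $2$ and $-2$. Call a row $i\in[n]$ *good for $y$* if
$$
\sum_jy_j\chi_{ij}(A_{ij}-A_{dj})\ge\rho/4\qquad\text{for all } d\in[n+2]\setminus\{i\}, \tag{6}
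$$
and *bad* otherwise. Good and bad columns for $x$ are defined symmetrically, using $B$.

**Lemma 4.** *With probability at least $1-n^{-4}$, every $y\in\Delta^n$ with $\|y\|_\infty\le1/K$ has fewer than $3K$ bad rows.*

*Proof.* Fix $I,J\subseteq[n]$ of size $K$ and a map $d:I\to[n+2]\setminus I$. Condition on the noise in the rows outside $I$. The $K^2$ variables $\chi_{ij}(A_{ij}-A_{d(i)j})$ with $(i,j)\in I\times J$ are then independent, lie in $[-4,4]$, and have mean $\rho/2$. By Hoeffding's inequality,
$$
\frac1{K^2}\sum_{i\in I,\,j\in J}\chi_{ij}(A_{ij}-A_{d(i)j})\ge\rho/4 \tag{7}
$$
fails with probability at most $e^{-K^2\rho^2/512}\le n^{-8K}$. There are at most $n^{4K}$ triples $(I,J,d)$. So (7) holds for all of them with probability at least $1-n^{-4}$.

On this event, suppose that some $y$ with $\|y\|_\infty\le1/K$ has $3K$ bad rows. For each bad row $i$, choose $d(i)$ violating (6). In the graph with edges $\{i,d(i)\}$, every subgraph has at most as many edges as vertices, so the graph is 3-colorable. Hence there is a set $I$ of $K$ bad rows with $d(I)\cap I=\emptyset$.

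The vector $y$ is a convex combination of uniform distributions on $K$-element sets, since these are the vertices of $\{y\in\Delta^n:\|y\|_\infty\le1/K\}$. Averaging (7) accordingly gives
$$\frac1K\sum_{i\in I}\sum_jy_j\chi_{ij}(A_{ij}-A_{d(i)j})\ge\rho/4 .$$
This contradicts the choice of $d$. ∎

**Analysis of diffuse equilibria.** Suppose that $\mathcal E$, Lemma 4 and its version for columns all hold. Let $(x,y)$ be a diffuse NE, and let $v=x^\top Ay$. For a good row $i\in\mathrm{supp}(x)$, consider the $n$ functions
$$
j\mapsto(1+\chi_{ij})(A_{ij}-A_{dj})\quad(d\in[n]\setminus\{i\}),\qquad j\mapsto(1+\chi_{ij})(A_{ij}-v). \tag{8}
$$
They take values in $[-8,8]$, and each has mean at least $\rho/4$ under $y$. Indeed, the part without $\chi_{ij}$ has nonnegative mean because $i$ is a best response with payoff $v$. The part with $\chi_{ij}$ is bounded by (6). For the last function, we use that $v$ is a convex combination of $2$ and $-2$.

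Let $y'$ be $y$ conditioned on the good columns, and let $x'$ be $x$ conditioned on the good rows. Then $\|y'-y\|_1\le6K\alpha$. So each function in (8) has mean at least $\rho/4-48K\alpha\ge\rho/8$ under $y'$. The symmetric statement holds for Player 2 under $x'$.

Let $\tilde x$ and $\tilde y$ be the empirical distributions of $N=\lceil2^{15}\rho^{-2}\log n\rceil$ draws from $x'$ and from $y'$. There are at most $2n^2$ functions to consider for the two players. By Hoeffding's inequality, each has nonpositive empirical mean with probability at most $e^{-N\rho^2/2^{13}}\le n^{-4}$. We can therefore fix samples for which all empirical means are positive. Define
$$\pi_{ij}\ \propto\ \tilde x_i\,\tilde y_j\,(1+\chi_{ij}).$$
These weights are nonnegative, and they are not all zero because the empirical means are positive.

Every row in $\mathrm{supp}(\tilde x)$ is good and lies in $\mathrm{supp}(x)$. The first family in (8) thus gives all CE constraints of Player 1, and the last function gives $\sum_{ij}\pi_{ij}A_{ij}>v$. The same holds for Player 2. So $\pi$ is an exact CE that uses at most $N$ actions per player and strictly improves both payoffs.

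The total failure probability is at most $2n^{-2}+2n^{-2}+2n^{-4}\le5n^{-2}$. ∎

### A.3 Proof of Theorem 3

Work on the event of Lemma 3. Take $k$ at least $8\kappa$ and at least the bound in that lemma. Rounding changes each entry of $M^j$ by at most $2^{-b}$, and $1/k+2^{1-b}\le1/(4\kappa)$. So in the rounded game, for every $j$ and $z$, at most $k$ coordinates of $M^jz$ are within $1/k$ of the maximum.

From now on, all quantities refer to the rounded game. Every set $R$ formed by the solver has size at most $k$. As in the proof of Theorem 1(i), every optimal solution of $\mathrm{LP}_j$ also has support at most $k$.

**The restricted programs.** We use the following consequence of the ellipsoid method [13, Chapter 6]. A feasible and bounded linear program with $O(k)$ variables, $O(n)$ constraints and $O(b)$-bit coefficients can be solved exactly with $\mathrm{poly}(k,b)$ scans of its constraints. The method also returns a basic optimal dual solution, which has $O(k)$ nonzero entries of bit length $\mathrm{poly}(k,b)$. The total time is $n\,\mathrm{poly}(k,b)$.

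Fix $j$. Let $v(R)$ be the value of $\mathrm{LP}_j$ restricted to $R$, with $v(R)=-\infty$ if that program is infeasible. To carry out steps 2 and 3, we first maximize $\min_{l\ne j}x^\top(B_j-B_l)$ over strategies supported on $R$.

- If the maximum is negative, the restricted program is infeasible. The dual solution is a vector $y\in\Delta^n$ with $y_j=0$ and $(M^jy)_i<0$ for all $i\in R$.
- Otherwise we solve the restricted program and normalize its multipliers as in the proof of Theorem 1(i). This gives $y\in\Delta^n$ with $y_j>0$ and $(M^jy)_i\le y_jv(R)$ for all $i\in R$.

**Analysis of the iterations.** If $\mathrm{LP}_j$ is infeasible, nothing is recorded for $j$. Otherwise, let $x$ be an optimal solution and $v^*$ its value. Since $v^*=v(\mathrm{supp}(x))$ is the value of a program with at most $k$ variables, it has bit length $\mathrm{poly}(k,b)$.

Let $W$ be $M^j$ with $v^*$ subtracted from every entry of column $j$. Its entries lie in $[-4,4]$. The vectors $Wz$ and $M^jz$ differ by a constant, so they define the same set $R$. Put $\Phi(z)=\max_i(Wz)_i$. Because $x^\top W\ge0$ coordinatewise, $\Phi(z)\ge0$ for all $z\in\Delta^n$.

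Consider a round in which $v(R)<v^*$. In both cases above, $(Wy)_i<0$ for all $i\in R$. These numbers are rationals of bit length $\mathrm{poly}(k,b)$. They are therefore at most $-\gamma$, where $\gamma=2^{-q(k,b)}\le1$ for a fixed polynomial $q$.

Let $z'=(1-\eta)z+\eta y$. For $i\in R$,
$$(Wz')_i\le(1-\eta)\Phi(z)-\eta\gamma .$$
For $i\notin R$, the identity $(1-\eta)/k=8\eta$ gives
$$(Wz')_i\le(1-\eta)\big(\Phi(z)-1/k\big)+4\eta=(1-\eta)\Phi(z)-4\eta .$$
Combining the two cases,
$$\Phi(z')+\gamma\le(1-\eta)\big(\Phi(z)+\gamma\big).$$

Take $T=\lceil\eta^{-1}\log(6/\gamma)\rceil=\mathrm{poly}(k,b)$. If all $T$ rounds had $v(R)<v^*$, the final iterate would satisfy
$$\gamma\le\Phi(z)+\gamma\le5e^{-\eta T}<\gamma,$$
which is impossible. So some round records an optimal solution of $\mathrm{LP}_j$. Every recorded solution is feasible for its program, and hence the best one is an exact SSE.

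**Running time.** Each iterate $z$ has $O(kT)$ nonzero entries. The vectors $y$ depend on $z$ only through $R$, so bit lengths grow additively over the rounds and remain $\mathrm{poly}(k,b)$. Computing $M^jz$ and solving the restricted programs thus takes time $n\,\mathrm{poly}(k,b)$ per round. There are $nT$ rounds in total, which gives time $n^2\,\mathrm{poly}(\kappa,b)$. ∎
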